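\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{A Short Proof of Rate-Cost Convexity for Unstable Systems Controlled Over Short-Packet Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When control commands travel in short packets, the data rate need not be concave in the transmit power. Fang, Feng, Chen, Ge, and Zheng showed that the rate-cost function of an unstable linear system, evaluated at the normal approximation of the rate, is nevertheless convex in the power wherever the rate exceeds the intrinsic entropy. In this paper, we give a short proof of their theorem for every state dimension, block length, and error probability. We write the excess rate as a product of two concave functions. Convexity then follows from H\"older's inequality and one elementary first derivative. The same factorization also treats their other two theorems. It gives the threshold for concavity of the rate, with one printed factor corrected. It also shows that, for a common block length $n\to\infty$ and all other parameters fixed, the control-oriented and max-min rate allocations differ by $O(1/n)$.
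\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
An orbiting spacecraft that guides several surface probes has to divide a small power budget among them. Fang \emph{et al.} \cite{fang} modeled this ``mother-daughter system'' as a set of sensing-communication-computing-control ($\mathbf{SC^3}$) loops. They scored each loop by a rate-cost function, which converts the bits delivered per cycle into a limit on the linear quadratic regulator (LQR) cost. Their main result \cite[Theorem 2]{fang} is that this function is convex in the transmit power. It is what makes the power allocation a convex problem.

The cost is convex and decreasing in the rate, so the result would be immediate if the rate were concave in the power. In the finite block length (FBL) regime, however, concavity can fail even at positive rates. The proof in \cite{fang} overcomes this by expanding the second derivative of the cost and estimating its terms. We show that a factorization of the rate removes the need for this calculation.

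\subsection{Related Works}
\subsubsection{Rate-cost functions}
Kostina and Hassibi \cite{kostina} derived the lower bound on the LQR cost that defines the rate-cost function. Lei \emph{et al.} \cite{lei} proved its convexity in the power when the rate is the Shannon capacity, which is concave. The FBL case is due to Fang \emph{et al.} \cite{fang}, and theirs is the only earlier proof that we know. It ends by verifying $(\Omega')^2/\Omega-\Omega''\geqslant0$ for the excess rate $\Omega$. This inequality says that $\Omega$ is log-concave, so that property is already implicit in their work. We shorten both its proof and the passage from it to the cost, as summarized in Table~\ref{tab}.

\subsubsection{Shape of the FBL rate}
The normal approximation used here comes from Polyanskiy \emph{et al.} \cite{ppv}. Ren \emph{et al.} \cite{ren} described the region of nonnegative rates through the monotone ratio of the capacity to the root dispersion, a ratio that also appears in \cite[Appendix A]{fang}. Our proof rests on the convexity of its reciprocal. He \emph{et al.} \cite{he} analyzed the zero and the inflection point of the rate. To our recollection, the threshold $0.651$ in Theorem~\ref{th1} also appears there, and we claim no novelty for that statement. Zhu \emph{et al.} \cite{zhu} proved joint convexity of a different quantity, the error probability, on a restricted region in which the signal-to-noise ratio (SNR) is at least $0$ dB.

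\begin{table}[t]
\caption{The two proofs of rate-cost convexity}
\label{tab}
\centering
\begin{tabular}{p{1.7cm}p{3.4cm}p{2.3cm}}
\toprule
\textbf{Step} & \textbf{\cite[Appendix B]{fang}} & \textbf{This work}\\
\midrule
Log-concavity of the excess rate & Two derivatives of the rate, elimination of $Q^{-1}(\epsilon)$, three estimates, and a rational identity & A factorization and H\"older's inequality\\
\midrule
Passage to the cost & Second derivative of the cost, two further derivatives for monotonicity in $m$, and the limit $m\to\infty$ & First derivative of one function with no parameters\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
\begin{enumerate}
\item For nonnegative intrinsic entropy, we prove convexity of the rate-cost function on the entire stable region (Theorem~\ref{th2}). Appendix B contains the whole argument. It uses neither of the other theorems and never differentiates the rate.
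\item For error probabilities below $1/2$, we derive the shape of the rate in a few lines and correct the threshold equation printed in \cite{fang} (Theorem~\ref{th1}).
\item For a large common block length, we bound the distance between the exact control-oriented and max-min rate allocations (Theorem~\ref{th3}). The comparison in \cite{fang} was made through approximate closed forms.
\end{enumerate}

\subsection{Organization and Notation}
Section~\ref{s2} recalls the model. Section~\ref{s3} states the convexity result, and Section~\ref{s4} treats the max-min rate schemes. Sections~\ref{s5} and~\ref{s6} contain a discussion and the conclusions. The theorems are numbered as in \cite{fang}.

A positive function is log-convex (log-concave) if its logarithm is convex (concave). We use three standard facts \cite[Secs. 3.2.4 and 3.5]{boyd}. A log-convex function is convex. A nondecreasing concave function of a concave function is concave. A nonincreasing convex function of a concave function is convex. We write $Q$ for the standard Gaussian tail function.

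\section{System Model}
\label{s2}
We adopt the model of \cite{fang}, with $K$ loops on orthogonal channels. The loop index $k$ is dropped when only one loop is involved. A loop has transmit power $p\geqslant0$, channel gain $g>0$, noise variance $\sigma^2>0$, block length $n>0$, and error probability $\epsilon\in(0,1)$. With the SNR $\gamma\triangleq gp/\sigma^2$ and $\eta\triangleq Q^{-1}(\epsilon)/\sqrt n$, its rate per channel use and its cycle rate are
\begin{align}
r(\gamma)&=\log_2e\,\Big[\ln(1+\gamma)-\eta\sqrt{1-(1+\gamma)^{-2}}\Big],\label{r}\\
R(p)&=(1-\epsilon)\,n\,r(\gamma).\label{R}
\end{align}

The controlled system has state dimension $m$, dynamics matrix $\mathbf A$, and intrinsic entropy $h\triangleq\log_2|\det\mathbf A|$. The instability assumption of \cite{fang} gives $h>0$, and we need only $h\geqslant0$. We call $\{p\geqslant0:R(p)>h\}$ the \emph{stable region}. On it, the rate-cost function is
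\begin{equation}
\label{L}
L(p)=\frac{C}{2^{\frac2m(R(p)-h)}-1}+D,
\end{equation}
and elsewhere we set $L(p)=+\infty$. Here $C=m|\det\mathbf{NM}|^{1/m}$, with $\mathbf N$ and $\mathbf M$ obtained from the Riccati equations of the system, and $D$ is a sum of two traces \cite[Eqs. (19)--(22)]{fang}. Neither constant depends on $p$ or $n$. If $C=0$, then \eqref{L} is constant and trivially convex, so we assume $C>0$. As in \cite{fang}, all results concern the model functions \eqref{r}--\eqref{L}.

\section{Convexity of the Control-Oriented Power Allocation}
\label{s3}
For given block lengths, the control-oriented allocation solves
\begin{subequations}
\begin{align}
\mbox{(P)}\quad\min_{\mathbf p}\quad&\sum_{k=1}^KL_k(p_k)\\
\mbox{s.t.}\quad&R_k(p_k)\geqslant h_k,\quad p_k\geqslant0,\quad\forall k,\label{c1}\\
&\sum_{k=1}^Kp_k\leqslant P_{\max}.\label{c2}
\end{align}
\end{subequations}
We take the capacity $t\triangleq\ln(1+\gamma)$ as the variable and define
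\begin{equation}
\label{def}
a\triangleq\frac{2(1-\epsilon)n}{m},\quad c\triangleq\frac{2h\ln2}{m},\quad q(t)\triangleq\frac{\sqrt{1-e^{-2t}}}{t}.
\end{equation}
Then $L=C/(e^u-1)+D$ on the stable region, where
\begin{equation}
\label{u}
u\triangleq\frac{2\ln2}{m}(R-h)=at-a\eta\sqrt{1-e^{-2t}}-c
\end{equation}
is the normalized excess rate. For $t>0$, it factors as
\begin{equation}
\label{fac}
u=t\,w(t),\qquad w(t)\triangleq a-a\eta\,q(t)-\frac ct .
\end{equation}

The first theorem shows when the rate fails to be concave.

\begin{theorem}
\label{th1}
Let $\epsilon<1/2$, so that $\eta>0$.
\begin{enumerate}
\item The rate $r$ has a unique positive zero $\gamma_0$ and is strictly increasing on $[\gamma_0,+\infty)$.
\item The equation
\begin{equation}
\label{thr}
\ln(1+\gamma)=\frac{(\gamma^2+2\gamma)^2}{3\gamma^2+6\gamma+1}
\end{equation}
has a unique positive root $\hat\gamma$. Put $\hat\eta\triangleq(1+\hat\gamma)\ln(1+\hat\gamma)/\sqrt{\hat\gamma^2+2\hat\gamma}$. On $[\gamma_0,+\infty)$, the rate is concave if $\eta\geqslant\hat\eta$. It is first strictly convex and then concave if $\eta<\hat\eta$.
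\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Numerically, $\hat\gamma\approx0.690$ and $\hat\eta\approx0.651$. Although $u$ need not be concave for small $\eta>0$, both of its factors in \eqref{fac} are concave. This leads to the main theorem.

\begin{theorem}
\label{th2}
Let $m,n,C>0$, $\epsilon\in(0,1)$, and $h\geqslant0$. The stable region is a half-line $(p^{th},+\infty)$. On it, $L(p)$ is strictly decreasing and strictly convex, and $L(p)\to+\infty$ as $p\downarrow p^{th}$.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The word ``concave'' in the statement of \cite[Theorem 2]{fang} is a misprint, since convexity is what is proved and used there.

By Theorem~\ref{th2}, (P) amounts to minimizing a lower semicontinuous convex function over the simplex $\{\mathbf p\geqslant\mathbf0:\sum_kp_k\leqslant P_{\max}\}$. If $\sum_kp_k^{th}<P_{\max}$, the minimum is finite. The minimizer $\mathbf p^*$ is then unique by strict convexity, and it spends the whole budget by strict monotonicity.

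\section{Comparisons With Two Max-Min Rate Schemes}
\label{s4}
Let $G_k\triangleq(C_k/m)2^{2h_k/m}$. The max-min rate scheme and its modification in \cite{fang} are
\begin{align*}
\mbox{(PB)}\quad&\max_{\mathbf p}\min_k\ R_k(p_k),\\
\mbox{(PC)}\quad&\max_{\mathbf p}\min_k\ \Big[R_k(p_k)-\frac m2\log_2G_k\Big],
\end{align*}
both subject to \eqref{c1} and \eqref{c2}. Their equivalence to (P) in \cite[Theorem 3]{fang} is asymptotic. We prove it for the exact solutions by the familiar comparison of a sum of exponentials with its largest term \cite[Sec. 3.1.5]{boyd}.

\begin{theorem}
\label{th3}
Let all loops have block length $n$, and fix the other parameters, with $P_{\max}>0$, $C_k>0$, and $h_k\geqslant0$. For all sufficiently large $n$, every solution $\tilde{\mathbf p}$ of (PB) or (PC) satisfies
\begin{equation}
\label{gap}
\sum_{k=1}^K|p_k^*-\tilde p_k|\leqslant\frac mn\cdot\frac{2\ln(2K\kappa)}{1-\max_k\epsilon_k}\Big(P_{\max}+\sum_{k=1}^K\frac{\sigma^2}{g_k}\Big),
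\end{equation}
where $\kappa=\max_kG_k/\min_kG_k$ for (PB) and $\kappa=1$ for (PC).
\end{theorem}
\begin{IEEEproof}
Stars and tildes mark values at $\mathbf p^*$ and $\tilde{\mathbf p}$. Under equal power allocation, every cycle rate grows linearly in $n$. Hence the solutions exist for large $n$, and $\min_kR_k(\tilde p_k)$ grows at least linearly. Since $R_k\leqslant nt_k\log_2e+O(\sqrt n)$, each $\tilde t_k$ stays bounded away from zero. Thus $\tilde u_k\to\infty$ and, by \eqref{fac}, $w_k(\tilde t_k)/a_k\to1$. Take $n$ so large that $\tilde u_k\geqslant\ln2$ and $w_k(\tilde t_k)\geqslant a_k/2$ for all $k$.

The constraints \eqref{c1} are then slack at $\tilde{\mathbf p}$, and each $R_k$ is strictly increasing near $\tilde p_k$ by Appendix B. Therefore $\tilde{\mathbf p}$ spends the whole budget and equalizes the $K$ terms in its objective. Otherwise, unused power or a little power from a loop above the minimum could be shared among the loops at the minimum. It follows that the numbers
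\[
C_ke^{-\tilde u_k}=mG_k2^{-2R_k(\tilde p_k)/m}
\]
differ by a factor of at most $\kappa$. By the optimality of $\mathbf p^*$,
\[
C_ke^{-u_k^*}\leqslant\sum_j\frac{C_j}{e^{u_j^*}-1}\leqslant\sum_j\frac{C_j}{e^{\tilde u_j}-1}\leqslant2K\kappa\,C_ke^{-\tilde u_k},
\]
so $\tilde u_k-u_k^*\leqslant\ln(2K\kappa)$.

Suppose that $p_k^*<\tilde p_k$. Then $\tilde u_k-u_k^*\geqslant\frac{a_k}2(\tilde t_k-t_k^*)$. For $\eta_k\geqslant0$, this follows from \eqref{fac}, because $w_k$ is nondecreasing by Appendix B. For $\eta_k<0$, it follows from \eqref{u}. Consequently,
\[
\frac{\tilde p_k-p_k^*}{\tilde p_k+\sigma^2/g_k}=1-e^{-(\tilde t_k-t_k^*)}\leqslant\tilde t_k-t_k^*\leqslant\frac{m\ln(2K\kappa)}{(1-\epsilon_k)n}.
\]
Both allocations sum to $P_{\max}$, so the left side of \eqref{gap} is twice the sum of $\tilde p_k-p_k^*$ over these $k$. This proves \eqref{gap}.
\end{IEEEproof}

\section{Examples and Discussion}
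\label{s5}
The threshold equation printed in \cite[Theorem 1]{fang} has an extra factor $1+\gamma$ on the right side of \eqref{thr}, which would give $\hat\eta\approx0.48$. The example $\epsilon=10^{-6}$, $n=80$ in \cite[Fig. 3]{fang} has $\eta\approx0.53$ and is reported there to be convex-concave. This agrees with \eqref{thr} and not with the printed equation. The convexity theorem is unaffected.

The hypothesis $h\geqslant0$ cannot be dropped from Theorem~\ref{th2}. If $h<0$ and $\eta>0$, then $p=0$ lies in the stable region and $u=|c|-a\eta\sqrt{2\gamma}+O(\gamma)$. Hence $L(p)=L(0)+\beta\sqrt p+O(p)$ for some $\beta>0$. The chord slope $(L(p)-L(0))/p$ tends to $+\infty$ as $p\downarrow0$, which is impossible for a convex function.

\section{Conclusions}
\label{s6}
We have given a short proof that the FBL rate-cost function is convex on the stable region whenever the intrinsic entropy is nonnegative. The logarithm of the excess rate is concave in the power, and the cost is a decreasing convex function of that logarithm. The underlying factorization has also given the shape of the rate and an explicit bound on the distance to max-min allocation at large common block lengths.

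\appendices

\section{Proof of Theorem 1}
We have $r\ln2=t\,(1-\eta q(t))$. The identity $q(t)^2=t^{-1}\int_0^2e^{-st}\,ds$ shows that $q$ decreases strictly from $+\infty$ to $0$. So $r$ has exactly one positive zero $\gamma_0$, given by $q=1/\eta$, and $\gamma_0$ increases strictly with $\eta$. From this zero onward, both factors are nonnegative and strictly increasing. This proves the first part.

Put $z\triangleq\gamma^2+2\gamma$. Differentiating \eqref{r} gives
\[
r'(\gamma)\ln2=\frac1{1+\gamma}-\frac{\eta}{(1+\gamma)^2\sqrt z},
\]
and then
\[
r''(\gamma)\ln2=\frac{\eta\psi(z)-1}{(1+\gamma)^2},\qquad\psi(z)\triangleq\frac{3+1/z}{\sqrt{z(1+z)}}.
\]
The function $\psi$ decreases strictly to $0$. Let $z_0$ correspond to $\gamma_0$. On $[\gamma_0,+\infty)$, the rate is therefore concave if $\eta\psi(z_0)\leqslant1$, and otherwise it is first strictly convex and then concave. Solving $r(\gamma_0)=0$ for $\eta$ yields
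\[
\eta\psi(z_0)=\Big(3+\frac1{z_0}\Big)\frac{\ln(1+z_0)}{2z_0}.
\]
Both factors are positive and strictly decreasing in $z_0$, and their product runs from $+\infty$ to $0$. It equals $1$ exactly when $\gamma_0$ solves \eqref{thr}. Thus $\hat\gamma$ exists and is unique, and
\[
\eta\psi(z_0)\leqslant1\iff\gamma_0\geqslant\hat\gamma\iff\eta\geqslant\hat\eta.\qquad\blacksquare
\]

\section{Proof of Theorem 2}
Recall that $L=C/(e^u-1)+D$ where $u>0$, with $u$ given by \eqref{u} and \eqref{fac}, $a>0$, and $c\geqslant0$.

We first show that $\ln u$ is concave. Write
\[
q(t)^2=\frac1t\cdot\int_0^2e^{-st}\,ds .
\]
Both factors are decreasing and log-convex, the second by H\"older's inequality. Hence $q$ is decreasing and log-convex, and in particular convex.

If $\eta\geqslant0$, then $w=a-a\eta q-c/t$ is concave and nondecreasing, with limit $a>0$. So $\{t:u>0\}$ is a half-line, and on it
\[
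\ln u=\ln t+\ln w(t)
\]
is concave and strictly increasing. If $\eta<0$, the same conclusion holds because \eqref{u} is itself concave, strictly increasing, and unbounded. In both cases $u=-c\leqslant0$ at $t=0$, so the half-line is open and $u$ vanishes at its endpoint, where $L\to+\infty$. Since $t=\ln(1+gp/\sigma^2)$ is concave and strictly increasing in $p$, so is $y\triangleq\ln u$.

Now $L=CF(y)+D$, where $F(y)\triangleq1/(\exp(e^y)-1)$. With $u=e^y$,
\[
-\frac1{F'(y)}=\frac{e^u-2+e^{-u}}{u}=2\sum_{j\geqslant1}\frac{u^{2j-1}}{(2j)!}.
\]
The right side is positive and strictly increasing in $y$. Therefore $F'$ is negative and strictly increasing. Thus $L$ is a strictly decreasing, strictly convex function of the strictly increasing, concave function $y(p)$. It is therefore strictly decreasing and strictly convex in $p$. \hfill$\blacksquare$

\end{document}
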